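# Solitons, clearing and chaos in a jammed bundle of high-capacity channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N_c$ coupled channels of large capacity $N$, with transit time $\tau$ and deblocking time $\tau_b$, that share a feed of intensity $\Lambda$. All channels are initially blocked, and $\Lambda\tau_b>(N_c-1)N$. For $1<\Lambda\tau/N<2$ we determine the fate of the noiseless limit of the model. A permanent jam is a system of box-ball solitons, and its exiting flux is an explicit function of their amplitudes. For almost every initial state, a linear inequality on the amplitudes decides whether the jam persists or clears. For $\Lambda\tau/N>2$, $N_c\ge3$ and sufficiently long blockages, we construct chaotic permanent jams, some of which have no mean flux. With Poisson arrivals and initial phases drawn from a density, the soliton flux and the clearing criterion hold as $N\to\infty$ over any diverging number of cycles that is $o(N)$.

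## I. Introduction

Filters, membrane pores and communication lines stop working when overloaded, and often recover after a delay. A simple description is a channel that blocks when it holds $N$ particles [1] and reopens a fixed time later [2]. Barré, Page, Talbot and Viot [3] coupled $N_c$ such channels by sharing the feed equally among the open ones. They solved the stationary bundle for $N=1$. For large $N$, their simulations showed an abrupt passage to a jam, in which the whole output consists of released particles. They described its flux by a fit.

At large capacity the feed carries little noise, and the channels of a jammed bundle fill and reopen like clocks. Does the jam then persist? How do its fate and its flux depend on the phases of the clocks?

A jammed bundle is a closed processor-sharing network, whose stationary law is classical [4]. That law averages over the phases, so it does not answer these questions. Deterministic flow models are known to allow both lasting memory of the initial state [5] and chaos [6]. Here we find a third structure, that of the box-ball soliton automaton [7].

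This automaton and the ultradiscrete Toda lattice [8] are both described by Pitman's reflection of a path in its past maximum [9–11]. The closest earlier result is Proposition 3.1 of Croydon, Sasada and Tsujimoto [11]: the reflection preserves arc length, and the rises and falls of the path obey the Toda equations. Effective speeds of box-ball solitons were obtained in Refs. [12,13], and the phase-shift picture used there suggested our flux formula. We show that equal sharing of the feed produces this dynamics, with a helical boundary condition, and we prove directly the identities that we need.

Section II defines the large-capacity limit. Section III gives the flux and the clearing criterion, and Sec. IV treats the chaotic regime. Section V returns to Poisson arrivals, and Sec. VI discusses the results. Three longer arguments are placed in appendices.

## II. Bundle model at large capacity

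The bundle has $n=N_c\ge2$ channels. Particles arrive as a Poisson process of intensity $\Lambda$. Each enters a uniformly chosen open channel, or is rejected if the bundle is *closed*, meaning that all channels are blocked. A particle exits after a time $\tau$ unless its channel first comes to hold $N$ particles. In that case the channel is blocked for a time $\tau_b$, then releases its content and reopens.

We measure matter in units of $N$ and time in units of $N/\Lambda$, and set
$$\theta=\frac{\Lambda\tau}{N},\qquad b=\frac{\Lambda\tau_b}{N},\qquad B=b+1-n. \tag{1}$$
Throughout, we assume $\theta>1$ and $B>0$. The bundle starts closed, with reopening times $0\le a_1\le\dots\le a_n\le b$. "Almost every" refers to Lebesgue measure on these times.

In the *noiseless* bundle, each of $k$ open channels receives matter at rate $1/k$. A channel's content is what it has received both since opening and within the last $\theta$ time units. It blocks when this content reaches 1. The state is a *permanent jam* if every opening is followed by a blockage within time $\theta$, so that nothing exits by transit. It *clears* if eventually all channels stay open, in which case the exiting flux is $J=\Lambda$.

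We also use the *sealed* bundle, defined by $\theta=\infty$. A state is a permanent jam exactly when all open times of its sealed evolution are at most $\theta$.

Sealed channels block in the order in which they opened. If $a_i$ and $d_i$ are the times of the $i$th opening and of the ensuing blockage, then $a_{i+n}=d_i+b$. Put
$$x_i=a_i-i,\qquad M_i=\max_{j\le i}x_j,\qquad e_i=M_i-x_i. \tag{2}$$
Then $e_1=0$ and $e_{i+1}=(e_i+1-a_{i+1}+a_i)^+$. Thus $e_i$ is the room left in the previously opened channels at the $i$th opening.

Call $i$ a *cut* if $i=1$ or $x_i>M_{i-1}$. The cuts are the openings that end a closed period. A *block* consists of the terms of $x$ from one cut up to, but excluding, the next. A *window* consists of $n$ consecutive terms starting at a cut. If $I$ is a cut, then between $a_1$ and $a_I$ the sealed bundle is open for a time $I-1$ and closed for a time $x_I-x_1$.

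## III. Solvable regime: $1<\theta<2$

For a finite sequence $u$ and $s\ge0$, let
$$V_s(u)=\max\sum_j\,(u_{\alpha_j}-u_{\beta_j}-s), \tag{3}$$
where the maximum is over *chains* of pairs $\alpha_1<\beta_1<\alpha_2<\beta_2<\cdots$, including the empty chain. This is the downward truncated variation [14]. It is convex and piecewise linear in $s$, has integer slopes, and vanishes for large $s$. The initial state therefore defines *amplitudes* $A_1\ge A_2\ge\dots\ge0$ through
$$V_s(x_1,\dots,x_n)=\sum_k(A_k-s)^+. \tag{4}$$
Here $A_1$ is the largest drop of the sequence, and $A_k=0$ for $k>n/2$. For example, an isolated pair of channels that open a time $1-w$ apart, with $0<w\le1$, has amplitude $w$. Define
$$W=2A_1-A_{\lceil n/2\rceil},\qquad L(s)=B+s+2\sum_k(A_k-s)^+. \tag{5}$$

**Result 1.** *Let $1<\theta<2$. Every initial state of the noiseless bundle either clears or is a permanent jam. Every state with $W\le\theta-1$ is a permanent jam, and almost every state with $W>\theta-1$ clears. In any permanent jam, the flux averaged up to time $t$ is*
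$$\frac J\Lambda=\frac{R}{1+R}+O(1/t),\qquad R=\frac1{L(0)}+(n-1)\int_0^\infty\frac{ds}{L(s)^2}, \tag{6}$$
*uniformly in the initial state. For $\theta\ge2$, every state with $W\le1$ is a permanent jam and obeys Eq. (6), with the same uniformity.*

When all amplitudes vanish, $J/\Lambda=n/(b+1)$. For two channels, $J/\Lambda=2/(b+1+A_1)$. As a further check, take $n=4$, $b=13/4$ and $a=(0,\frac12,2,\frac{11}4)$. The amplitudes are $\frac12$ and $\frac14$, and Eq. (6) gives $J/\Lambda=6/7$. Iterating Eq. (7) below indeed gives a period of 18 openings in time 21.

### A. Recurrence for the opening times

Suppose that at most two sealed channels are ever open together. The $i$th channel to open then shares the feed with its predecessor for a time $2e_i$. It is next alone for a time $1-e_i-e_{i+1}$, and finally shares the feed with its successor for a time $2e_{i+1}$. Hence $d_i-a_i=1+e_i+e_{i+1}$, which gives
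$$x_{i+n}=M_i+e_{i+1}+B=M_i+M_{i+1}-x_{i+1}+B. \tag{7}$$
This is a discrete form of Pitman's reflection $2M-x$.

Conversely, if a solution of Eq. (7) has $e_i+e_{i+1}\le1$ for all $i$, the schedule just described is consistent with its opening times. It is therefore the sealed evolution.

In the next two subsections we study Eq. (7) for arbitrary real data with $x_n\le x_1+B$. This condition is the same as $a_n-a_1\le b$.

### B. Conserved amplitudes

We show that every window has the same amplitudes. Since $x_{n+1}\ge x_1+B>x_1$, the first block has $k\le n$ terms. The second window consists of $x_{k+1},\dots,x_n$ followed by the *image* of this block,
$$(x_{n+1},\dots,x_{n+k})=x_1+B+(e_2,\dots,e_k,0). \tag{8}$$
Its last term is less than $x_{k+1}+B$, so the sequence restarted at $k+1$ solves the same problem. It suffices to compare these two windows.

Split a sequence in two. The function $V_s$ is additive across the split if the first term on the right is at least every term on the left. It is also additive if the last term on the left is at most every term on the right. In either case, a pair straddling the split can be shortened or deleted without loss. The first condition holds at a cut, and the second holds between $x_n$ and the image. It remains to compare the block with its image.

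A chain of $m$ pairs in the block has value $\sum_j(e_{\beta_j}-e_{\alpha_j}-s)$, and an optimal one has $e_{\alpha_1}=0$. With $\alpha_{m+1}=k+1$, the rule
$$(\alpha_j,\beta_j)\mapsto(\beta_j+n-1,\ \alpha_{j+1}+n-1) \tag{9}$$
gives a chain in the image with the same value. Conversely, an optimal chain in the image can be taken to end at its last term, which is a minimum. Such a chain arises from Eq. (9) with $\alpha_1=1$. This proves conservation.

Now fix $s\in(0,A_1)$ different from every amplitude. Let $\nu$ be the number of amplitudes above $s$, and $S$ their sum. By Eq. (4), every optimal chain in a window has $\nu$ pairs and total drop $S$. None of its pairs straddles a cut, since shortening or deleting such a pair would strictly increase the value.

Start with an optimal chain in the first window and apply Eq. (9) to successive blocks. This gives an infinite chain that is optimal on every window and every block, and in which pair $j$ is mapped to pair $j+\nu$. Write
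$$p_j=x_{\alpha_j},\qquad D_j=x_{\alpha_j}-x_{\beta_j},\qquad E_j=e_{\alpha_j}.$$
The first pair in each block has $E_j=0$, so $E_j=\max_{l\le j}p_l-p_j$. Equations (8) and (9) give
$$p_{j+\nu}=p_j+B+2E_j+D_j,\qquad D_{j+\nu}=D_j+E_j-E_{j+1}. \tag{10}$$
These are the ultradiscrete Toda equations for the $\nu$ largest solitons.

### C. Exiting flux

Let $g_i=x_{i+1}-x_i$ and $m_i=M_{i+1}-M_i$, with $m_0=x_1+B-x_n\ge0$. For $i\ge0$,
$$g_{i+n}=m_i+e_{i+2}-e_{i+1},\qquad g_{i+1}=m_{i+1}+e_{i+1}-e_{i+2}. \tag{11}$$
Since $m_i>0$ forces $e_{i+1}=0$, both $|g_{i+n}|-m_i$ and $|g_{i+1}|-m_{i+1}$ equal $|e_{i+2}-e_{i+1}|$. The arc length $\ell_i=\sum_{1\le j<i}|g_j|$ therefore obeys
$$\ell_{i+n}-\ell_{i+1}+m_i=L(0). \tag{12}$$
The constant is found at $i=0$, using $\ell_n=x_n-x_1+2V_0(x_1,\dots,x_n)$. In particular, $|g_i|\le L(0)$. The $O(1)$ terms below are bounded in terms of $n$, $B$ and an upper bound on $A_1$.

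Let $I$ be a cut and $X=x_I-x_1$. Summing Eq. (12) gives
$$I\,L(0)=(n-1)\ell_I+X+O(1). \tag{13}$$
To find $\ell_I$, introduce $y(s)=X+2V_s(x_1,\dots,x_{I-1})$, so that $y(0)=\ell_I$.

The second of Eqs. (10) implies $E_j+D_j+\dots+D_{j+\nu-1}=S$. Summing the first over $j\le K$ and eliminating $E_j$ gives
$$\nu(p_K-x_1)+(2\nu-1)\sum_{j\le K}D_j=(B+2S)K+O(1). \tag{14}$$
Take $K$ to be the number of pairs before $I$. Then $p_K-x_1=X+O(1)$, and for almost every $s$,
$$y=X+2\sum_{j\le K}(D_j-s),\qquad y'=-2K,\qquad L=B+2S-(2\nu-1)s.$$
Equation (14) becomes
$$y'L-yL'=-X+O(1). \tag{15}$$
This also holds for $s>A_1$, where $y=X$ and $L=B+s$. Dividing by $L^2$ and integrating, we obtain
$$\frac{\ell_I}{L(0)}=X\int_0^\infty\frac{ds}{L(s)^2}+O(1).$$
Equation (13) now reads $I=RX+O(1)$. Since $I-1$ is the open time and $X$ the closed time, Eq. (6) holds for every permanent jam in which at most two channels are open together. All such jams have $A_1\le1$, so the error is uniform.

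### D. Clearing

Appendix A shows that the solutions of Eq. (7) satisfy
$$\sup_i\,(e_i+e_{i+1})\le W,\quad\text{with equality for almost every initial state.} \tag{16}$$
If $W\le\min(\theta,2)-1$, Sec. III A then gives a permanent jam obeying Eq. (6).

Now let $\theta<2$. If three consecutive channels are open together in the sealed bundle, the middle one is never alone, so its open time is at least 2. A permanent jam therefore follows Eq. (7), with $e_i+e_{i+1}\le\theta-1$. By Eq. (16), almost no state with $W>\theta-1$ is a permanent jam.

It remains to show that every other state clears. Label the channels by their openings, and let $j$ be the first whose sealed open time exceeds $\theta$. The true and sealed evolutions agree until $t_0=a_j+\theta$. By then all earlier channels have blocked, and channel $j$ has content below 1.

Channel $j$ never meets $j-2$, because $j-1$ would then be the middle one of three. Its input rate before $a_{j+1}$ is thus at least $1/2$. Moreover, $a_{j+1}\le t_0$. Otherwise $j$ would fill in time $1+e_j$, which is either 1 or at most the open time of $j-1$, and hence at most $\theta$.

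From $a_{j+1}$ on, at least two channels are open until one with label $j$ or higher blocks. Up to that time, all input rates are at most $1/2$, so the channels after $j$ hold at most $\theta/2<1$. Between $t_0$ and $a_{j+1}+\theta$, channel $j$ loses matter at rate at least $1/2$, so its content does not increase. Afterwards it too holds at most $\theta/2$. No further blockage can occur, which completes the proof of Result 1.

## IV. Chaotic regime: $\theta>2$

For $\theta>2$, three channels can be open together without ending the jam. Consider a block $\xi+(0,-w,-v)$ with $0\le w\le1$. The openings occur at relative times $0$, $1-w$ and $2-v$.

If $w+v\le1$, the image is $\xi+B+(w,v,0)$, as before. If $w+v\ge1$, the first channel still has room $(w+v-1)/2$ when the third opens. The blockages then occur at $(1+3w+v)/2$, $(5-w+v)/2$ and $3$, so the image is
$$\xi+B+\Big(\frac{3w+v-1}2,\ \frac{1-w+v}2,\ 0\Big). \tag{17}$$

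Subtract $B$ from the positions at every cycle. A block with one term, which we call a *single*, then stands still. A pair $\xi+(0,-w)$ advances by $w$ per cycle until it catches the next single and forms a block as above.

Let $w=\frac12+h$ with $0<h\le\frac18$, and let $h<v<w$. Two applications of these rules turn the block into a single followed by a pair of amplitude
$$w'=\begin{cases}(1+v)/2,& h<v\le2h,\\ w,&2h\le v\le1-w,\\ (3w+v-1)/2,&1-w\le v<w.\end{cases} \tag{18}$$
In the three cases, Eq. (17) is used in the second cycle only, in neither cycle, and in the first cycle only. The single is displaced by
$$\Delta=w+w'+2|w-w'|, \tag{19}$$
and all open times are at most $2+h$.

As $v$ varies, $w'$ runs continuously from $\frac12+\frac h2$ to $\frac12+2h$. A long flight converts a small change in $w$ into a large change in $v$, and the collision converts that into a large change in $w'$. Appendix B uses this mechanism to prove the following.

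**Result 2.** *Let $n\ge3$ and $\theta>2$, and let $b$ be sufficiently large, depending on $n$ and $\theta$. There are constants $c,C>0$ and a permanent jam for each infinite sequence of two symbols, with the following property. If two sequences differ among their first $K$ symbols, the intervals $a_{i+1}-a_i$ of their jams differ by at least $c$ for some $i\le CK$. For uncountably many of these jams, the time-averaged flux has no limit.*

The number of distinguishable histories thus grows exponentially, so the permanent jams have positive topological entropy. By Result 1, every state has a mean flux when $1<\theta<2$. The threshold $\theta=2$ in Result 2 therefore cannot be lowered.

## V. Stochastic versus noiseless bundles

At finite $N$, the amount of feed needed to fill a channel fluctuates by order $N^{-1/2}$. A worst-case estimate would preserve the amplitudes for $o(\sqrt N)$ cycles. Appendix C shows that the errors largely cancel, which gives a longer time scale.

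**Result 3.** *Fix $n$, $\theta>1$ and $b>n-1$. Draw the initial reopening times of the Poisson bundle from a probability density independent of $N$. Let $t_N\to\infty$ with $t_N/N\to0$, and let $J_N$ be the exiting flux averaged up to the rescaled time $t_N$. As $N\to\infty$, in probability:*

1. *$J_N/\Lambda\to R/(1+R)$ on the event $W<\min(\theta,2)-1$;*
2. *if $\theta<2$, then $J_N/\Lambda\to1$ on the event $W>\theta-1$.*

For $1<\theta<2$ these events cover almost every initial state, since $W$ is piecewise linear and homogeneous in $x$.

## VI. Discussion

For a feed between one and two channel capacities, and $B>0$, the fate and the flux of a closed noiseless bundle are determined almost everywhere by at most $N_c/2$ soliton amplitudes. The flux in Eq. (6) decreases with each amplitude, yet it is large amplitudes that clear the jam.

For example, take $N_c=5$, $\theta=1.8$ and $\tau_b=4\tau$, the ratio used in Ref. [3]. As two equal amplitudes grow from 0 to 0.4, $J/\Lambda$ falls from 0.610 to 0.585. Almost every state with $A_1>0.4$ instead reaches $J/\Lambda=1$. By Result 3, a simulation lasting $o(N)$ cycles can show an apparently steady flux that still depends on the initial state.

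For $\theta\ge2$ we have described the states with $W\le1$ and, under the conditions of Result 2, a chaotic family. We have not shown that chaotic jams occupy positive measure. The case $B\le0$ and the motion of the amplitudes over times of order $N$ are also left open.

## Appendix A: Proof of Eq. (16)

Let $\nu$ be the number of positive amplitudes. By conservation, every window has $e_i\le A_1$, with equality somewhere. The case $\nu=0$ is trivial.

### 1. The case $1\le\nu<n/2$

Here $W=2A_1$, and only the equality needs proof.

Call $i$ *monotone* if $g_{i-1}g_i\ge0$, with the convention $g_0=1$. The first window contains a monotone index. Otherwise, as $g_n\ge0$, its steps would alternate strictly and give $n/2$ positive amplitudes.

Every monotone index $i$ is followed by another at arc length $\ell_i+L(0)$. This follows from Eqs. (11) and (12) in three cases.

- If $e_i=0$ and $g_i\ge0$, take $i+n$. Here $m_i=g_i$, and both adjacent steps are nonnegative.
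- If $g_{i-1},g_i\le0$, take $i+n-1$. Here $m_{i-1}=0$ and $e_{i-1}\le e_i\le e_{i+1}$, so both adjacent steps are nonnegative.
- If $g_{i-1},g_i\ge0$ and $e_i>0$, take $i+n-1$. Here $m_{i-2}=m_{i-1}=0$ and $e_{i-1}\ge e_i\ge e_{i+1}$, so both adjacent steps are nonpositive.

Suppose that $e_\beta=A_1$ and that a monotone index lies within arc length $\epsilon$ of $\beta$. Then a step adjacent to $\beta$ has size at most $\epsilon$. This remains true if that index is $\beta$ itself, since $g_{\beta-1}\le0\le g_\beta$. Hence $e_\beta+e_{\beta\pm1}\ge2A_1-\epsilon$ for one choice of sign. It suffices to show that these $\ell_\beta$ are dense modulo $L(0)$.

Use the chain of Sec. III B with $s<A_\nu$. Its total drop in each window is $V_0$, so its pairs are nonincreasing runs that contain every downward step. Therefore
$$\ell_{\beta_j}+x_1=r_j:=p_j-D_j+2\sum_{l\le j}D_l.$$
The relevant $j$ form the infinite set $\mathcal J$ on which $E_j+D_j$ attains its supremum. Write
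$$\frac{r_j}{L_0}=\frac{2j-1}{2\nu-1}+\frac{\gamma_j}{L_0},\qquad L_0=B+2\sum_{l\le\nu}D_l=L(0). \tag{A1}$$
Equation (14) gives $\gamma_j=-p_j/(2\nu-1)+O(1)$, so $|\gamma_j|\to\infty$.

Equations (10), with $E_j=\max_{l\le j}p_l-p_j$, define all these quantities for any
$$z=(p_1,\dots,p_\nu,D_1,\dots,D_\nu,B)\in\mathbb R^{2\nu+1}.$$
Call $z$ *exceptional* if $L_0>0$, $\mathcal J$ is infinite and $|\gamma_j|\to\infty$, but $(r_j)_{j\in\mathcal J}$ is not dense modulo $L_0$.

The change $D_j\to D_j+\delta$, $B\to B-\delta$ preserves Eqs. (10). It leaves $p_j$, $E_j$, $\mathcal J$ and $\gamma_j$ unchanged, and adds $(2\nu-1)\delta$ to $L_0$. Along such a line, only $u=1/L_0$ varies on the right of Eq. (A1).

Fix an arc of the circle of length $\epsilon$. Since $|\gamma_j|\to\infty$, the values of $u$ for which all terms with $j\in\mathcal J$ avoid this arc fill at most a fraction $1-\epsilon$ of any interval. By the Lebesgue density theorem they form a null set. Taking all rational arcs and applying Fubini's theorem, the exceptional $z$ form a null set.

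This set is invariant under positive scaling, so its slice at *every* fixed $B>0$ is also null. For each sign pattern of the initial steps, the numbers $p_j$ and $p_j-D_j$ with $j\le\nu$ are distinct coordinates of $x$. Almost no initial state is therefore exceptional.

### 2. The case $\nu=n/2$

Put $s=A_\nu$. At any level below $s$, the optimal chain in each window pairs all its terms consecutively. Comparison with deleting a pair, or merging two neighboring pairs, shows that the steps in the window alternate in sign and have size at least $s$. In particular, all cuts are odd.

Subtract $s$ from the odd terms of $x$. The resulting sequence $\tilde x$ has $\tilde M_i=M_i-s$ and solves Eq. (7) with $\tilde B=B+s$. Moreover,
$$\tilde e_i+\tilde e_{i+1}=e_i+e_{i+1}-s,\qquad \tilde A_1=A_1-s.$$
This gives the bound $2(A_1-s)+s=W$, with equality if $n=2$.

The smallest step size $s^*$ in the first window equals $s$. Indeed, lower the odd terms by $s^*$. The value $V_0$ of the lowered window is an upper bound on $V_{s^*}(x_1,\dots,x_n)$, and the full chain attains it. Hence $s^*\le A_\nu$.

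For almost every state this smallest step is unique. Then $\tilde x$ has $\nu-1$ positive amplitudes, and Sec. A 1 applies to it when $n\ge4$. Its vector $z$ is determined by $s$ and by the $n-2$ terms away from that step. The map $x\mapsto z$ is thus piecewise affine of full rank, and almost every $x$ gives a nonexceptional $z$. This proves the equality.

## Appendix B: Construction of the chaotic jams

Put $q=n-2$, $\eta=\min\{1/50,(\theta-2)/6\}$ and $\epsilon=\eta/(100q)$. We keep the amplitude of one pair within $\epsilon$ of either the *low* level $\frac12+4\eta$ or the *high* level $\frac12+5\eta$. The open times then stay below $\theta$. From either level, the range of Eq. (18) contains the $\epsilon$-neighborhoods of both.

Start with the pair at position 0 and singles at $z_j=jB/q$ for $1\le j\le q$. The pair meets singles at $z_1,z_2,\dots$, where $z_{j+q}=z_j+\Delta_j+B$. The only free parameter is its initial amplitude, taken in an interval of length $\epsilon/2$ centered at the low level.

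**Steering.** Suppose that, on a closed parameter interval, the following hold after some collision:

- all positions and amplitudes so far are affine in the parameter;
- the current amplitude $w$ sweeps an interval of length $\epsilon/2$, within $\epsilon$ of one level;
- the distance $G$ to the next single is $B/q+O(1)$.

A collision after $m$ cycles has $v=mw-G$. Choose $m$ so that $0\le v<w$ at the midpoint of the interval. Across the interval, $v$ varies by at least $m\epsilon/2-O(1)$, which is of order $B$. For large $B$, it therefore sweeps $(h,w)$ on a subinterval of relative length $O(1/B)$. On this subinterval, $w$ varies by $O(1/B)$.

Let $T$ be either level. One of $[T-\epsilon,T-\epsilon/2]$ and $[T+\epsilon/2,T+\epsilon]$ avoids these values of $w$. By continuity, $w'$ sweeps that target on a smaller closed interval. There $w'\ne w$, so only one branch of Eq. (18) is used, and everything remains affine. We can thus prescribe the next level while at least halving the parameter interval.

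**Keeping the singles apart.** Group the collisions into epochs of $4q$, each starting and ending at the low level. Given a symbol $k\in\{1,3\}$, switch to the high level at the first encounter with a chosen single, and switch back $kq$ collisions later.

By Eq. (19), all singles receive the same total displacement during the epoch, except that the chosen one gains an extra $4\eta$. The error for each single is at most $16\epsilon$.

Let $\mathbf y\in\mathbb R^q$ be the accumulated displacements minus their mean. Because the parameter intervals shrink geometrically, each component varies by less than 1 over the current interval. Choose the single whose component is least at the midpoint. Since $\|\mathbf y\|_1\le2q|y_{\min}|$, an epoch changes $\|\mathbf y\|_2^2$ by at most
$$-8\eta|y_{\min}|+32\epsilon\|\mathbf y\|_1+C\le-\frac{7\eta}{2q}\|\mathbf y\|_2+C.$$
Hence $\mathbf y$ stays bounded, independently of $B$. This maintains $G=B/q+O(1)$, and the induction continues indefinitely for large $B$.

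**Separation and flux.** Each symbol sequence gives nested closed intervals, and hence a permanent jam. Two sequences use the same intervals and integers $m$ up to the first collision at which their prescribed levels differ. Their pairs leave that collision at the same index $i$, and their intervals $a_{i+1}-a_i=1-w'$ differ by at least $\eta-2\epsilon$. Each epoch contains $O(B)$ openings, which proves the separation property.

Let $H$ be the harmonic mean of the amplitudes of the $4q$ flights in an epoch. The epoch lasts $Q=4B/H+O(1)$ cycles. The index of the pair advances by $n$ per cycle and by one more per collision, so the open time is $nQ+4q$. The closed time is the advance of the pair in $x$, namely $BQ+4B+O(1)$. The ratio of closed to open time is
$$\frac Bn+\frac{2H}{n^2}+O(1/B).$$
The values of $H$ for the two symbols differ by at least $\eta/4$. For large $B$, alternating runs of the two symbols with rapidly increasing lengths therefore give a flux with no limit. There are uncountably many such sequences.

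## Appendix C: Effect of the Poisson noise

Give each channel its own Poisson clock, run at speed $1/k$ when $k$ channels are open. The sealed Poisson bundle is then the noiseless sealed bundle, except that its $i$th filling requires an amount $\sigma_i$ instead of 1. The $\sigma_i$ are independent gamma variables with mean 1 and variance $1/N$.

For a bounded number of fillings, the blocking times are continuous in the opening times and the $\sigma_i$. They are affine for each ordering of the events, and hence Lipschitz. The amplitudes are also piecewise linear and Lipschitz, because $A_1+\dots+A_k=\min_{s\ge0}(V_s+ks)$.

**Stationary law.** A sealed state with $k$ open channels has stationary weight $k!\,N^{-k}$, with respect to counting measure on the contents and Lebesgue measure on the residual blockage times. This is the classical product form [4]. To check it, freeze all channels but one, with $k-1$ of the frozen ones open. The probability current around the cycle of the remaining channel is then everywhere $(k-1)!\,N^{1-k}$.

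Closed states thus have uniform density. Let $Y$ list the reopening times at the end of a closed period, measured from the first of them. The successive values of $Y$ form a Markov chain that preserves the uniform law. We start from this law, since convergence in probability carries over to any fixed density.

**One step.** Let $\psi(Y,\sigma)$ be the change of one amplitude in one step, and put $\delta=\max_{i\le n}|\sigma_i-1|$. If $(n+1)\delta<B$, the bundle closes before any newly blocked channel reopens. For small $\delta$, therefore, $\psi$ is piecewise affine with finitely many polyhedral pieces.

On $\Sigma=\{W<1\}$ we have $|\psi|\le C\delta$. To see this, suppose that the noisy open period involves $k$ channels. Delay the other openings, and increase $b$, by $O(\delta)$, so that the noiseless bundle also closes after these $k$ channels. This noiseless evolution follows Eq. (7) and conserves the amplitudes, and its blocking times are within $O(\delta)$ of the noisy ones. For $\delta$ bounded away from zero, the bound is trivial.

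For almost every $Y\in\Sigma$, the function $\psi$ is affine near $(Y,\mathbf 1)$. Indeed, generically no two events coincide. The noiseless step (8) is then locally affine and invertible, so its image generically avoids the kinks of the amplitudes.

Over the closure of $\Sigma$, the points where $\psi$ is not locally affine thus form finitely many polytopes, each meeting $\{\sigma=\mathbf1\}$ in a null set. We now use Hoffman's bound [15]: the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. A point of one of these polytopes is therefore within $C\delta$ of its section at $\sigma=\mathbf1$. If that section is empty, $\delta$ is bounded below on the polytope.

It follows that $\psi(Y,\cdot)$ is affine on a cube $\delta<\rho(Y)$, where $\mathbb P(Y\in\Sigma,\ \rho(Y)\le r)\le Cr$. The affine part vanishes at $\sigma=\mathbf1$ and so has mean zero. Hence
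$$\mathbb E\big[\mathbf 1_\Sigma\,|\mathbb E(\psi\mid Y)|\big]\le C\,\mathbb E\big[\delta\,\mathbf 1_\Sigma\mathbf 1_{\rho(Y)\le\delta}\big]\le C'\,\mathbb E\,\delta^2=O(1/N).$$
Also, $\mathbb E[\mathbf 1_\Sigma\psi^2]=O(1/N)$.

**Persistence.** Sum the increments $\mathbf 1_\Sigma\psi$ over $O(t_N)$ steps. Stationarity controls their conditional means, and Doob's inequality controls the martingale part. The largest partial sum tends to zero in probability.

If initially $W<\min(\theta,2)-1$, then with probability tending to one the chain stays in $\Sigma$ and its amplitudes change by $o(1)$. All the $O(t_N)$ variables $\sigma_i$ are within $o(1)$ of 1, by their exponential tails. The open times thus stay below $\theta$, and the true bundle coincides with the sealed one.

Divide $[0,t_N]$ at ends of closed periods into stretches of length $T+O(1)$. For fixed $T$, the opening times in each stretch are uniformly within $o(1)$ of the noiseless ones. Equation (6) gives $J_N/\Lambda=R/(1+R)+O(1/T)+o(1)$. Letting $T\to\infty$ proves the first assertion.

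**Clearing.** Let $\theta<2$, and take $j$ as in Sec. III D. For almost every state that clears, the open times before $j$ are strictly below $\theta$. Indeed, any of them that exceeds 1 is strictly decreasing in the last opening time preceding its blockage. The window containing it is, piece by piece, an invertible affine function of the initial state.

The first $j-1$ blocking times, and the resulting reopenings, therefore converge to their noiseless values. The noiseless contents for labels $j$ and above stay bounded away from 1. By the law of large numbers, with probability tending to one, all channels of the Poisson bundle reach a state in which they have been open together for a time $\theta$.

From then on, a channel receives on average $N\theta/n<N$ particles per transit time. A further blockage before $t_N$ has exponentially small probability, which proves the second assertion.

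## References

[1] A. Gabrielli, J. Talbot and P. Viot, Phys. Rev. Lett. **110**, 170601 (2013).

[2] C. Barré, J. Talbot and P. Viot, EPL **104**, 60005 (2013).

[3] C. Barré, G. Page, J. Talbot and P. Viot, *Recurrence dynamics of particulate transport with reversible blockage: from a single channel to a bundle of coupled channels*, arXiv:1902.01725.

[4] F. P. Kelly, *Reversibility and Stochastic Networks* (Wiley, 1979).

[5] Y. Liu and W. Whitt, Stochastic Systems **1**, 340 (2011).

[6] C. Chase, J. Serrano and P. J. Ramadge, IEEE Trans. Autom. Control **38**, 70 (1993).

[7] D. Takahashi and J. Satsuma, J. Phys. Soc. Jpn. **59**, 3514 (1990).

[8] A. Nagai, T. Tokihiro and J. Satsuma, Phys. Lett. A **244**, 383 (1998).

[9] J. W. Pitman, Adv. Appl. Probab. **7**, 511 (1975).

[10] D. A. Croydon, T. Kato, M. Sasada and S. Tsujimoto, *Dynamics of the box-ball system with random initial conditions via Pitman's transformation*, arXiv:1806.02147.

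[11] D. A. Croydon, M. Sasada and S. Tsujimoto, *Dynamics of the ultra-discrete Toda lattice via Pitman's transformation*, arXiv:1904.13185.

[12] P. A. Ferrari, C. Nguyen, L. Rolla and M. Wang, *Soliton decomposition of the box-ball system*, arXiv:1806.02798.

[13] A. Kuniba, G. Misguich and V. Pasquier, *Generalized hydrodynamics in box-ball system*, arXiv:2004.01569.

[14] R. M. Łochowski, Stochastic Process. Appl. **121**, 378 (2011).

[15] A. J. Hoffman, J. Res. Natl. Bur. Stand. **49**, 263 (1952).
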